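# Bit Complexity of Distributed Stochastic Nested Optimization over Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the nested model of Anderson and Martínez, $n$ networked agents choose an outer variable to minimize the expected optimal cost of a resource allocation problem with random demand. We ask how many bits they must exchange to bring the root-mean-square outer gradient below a small $\epsilon$. Suppose that the local costs have bounded Hessians and are strongly convex in the allocation, that the local demands are independent and bounded, and that the outer variable is a scalar with a known bracket. On every connected graph, the answer is $\Gamma\epsilon^{-2/3}$ up to logarithmic factors. Here $\Gamma$ is an explicit graph parameter, of order $n$ for cliques, stars and square grids and of order $n^{4/3}$ for paths. The lower bound holds for all randomized protocols, even with jointly strongly convex costs and uniform demands. With deterministic demands, polylogarithmically many bits per agent suffice. The matching protocol uses shared randomness and knowledge of the graph. It extends to well-conditioned strongly convex outer problems in dimension $d$ for an additional $\tilde O(nd)$ bits.

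## 1. Introduction

*Motivation.* Anderson and Martínez [1] study agents who must agree on a variable, such as a charging incentive, before a random demand is revealed and divided among them. Their DiSCRN algorithm solves the allocation problem over the whole network for a batch of order $\epsilon^{-2}$ demands at each outer step. A single allocation problem is cheap, since one price describes its solution. One may therefore hope that a better method solves the nested problem with communication logarithmic in $1/\epsilon$. We show that none does, and we determine how far the communication can be reduced.

*Literature Review.* The bit complexity of minimizing a sum of private convex functions was introduced by Tsitsiklis and Luo [2] and extended to many agents in [3, 4]. For smooth strongly convex sums in fixed dimension, it is polylogarithmic in $1/\epsilon$. Recent decentralized cubic Newton methods such as [5] also concern non-nested sums. To our knowledge, no communication lower bound specific to the model of [1] was known.

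The closest polynomial bounds are due to Gopalan et al. [6]. There, two parties with private distributions estimate the expectation of a public function. The exponent $2/3$ appears for equality and comparison, by reduction from the Gap-Hamming problem [7]. Our hard instances also hide an inner product, but in private cost functions spread over a network. Our covariance argument is in the spirit of Vidick's proof for Gap-Hamming [8], and multiparty versions of that problem appear in [9]. Summing bounds over nested cuts comes from [10, 11]. The complexities found there are governed by Steiner-tree and 1-median costs, and $\Gamma$ differs from both.

The protocol borrows control variates for quadrature [12] and multilevel Monte Carlo [13], which has been applied to particle numbers in [14]. We also use ball carving [15] and Halász's level-set idea [16].

*Statement of Contributions.* Under Assumptions 1–3 below, we give two results. First, on every connected graph and for all small $\epsilon$, any protocol needs $\Omega(\Gamma\epsilon^{-2/3}/\log^4 (2n))$ bits (Theorem 1). There is no restriction on rounds, local computation or the form of the updates. Second, $\tilde O(\Gamma\epsilon^{-2/3}+nd)$ bits suffice, for arbitrary private demand distributions on $[-1,1]$ (Theorem 2). For $d=1$ the two bounds match up to logarithms.

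Our class does not require the outer objective to have a Lipschitz Hessian. With that requirement, or with any fixed number of bounded derivatives, we prove a weaker but still polynomial lower bound for two agents (Proposition 8).

## 2. Preliminaries

We write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$, $\Lambda=\log_2(2nd/\epsilon)$ and $L=\lceil\log_2n\rceil+1$, with $0<\epsilon\le1$. The letters $c,C$ denote positive constants that depend at most on the constant $K$ of Assumption 1. The notation $\tilde O$ hides such constants and powers of $\Lambda$.

The agents are the $n\ge2$ nodes of a connected undirected graph $\mathcal G$, known to all. In a *protocol*, they share a random string and send messages to neighbors in synchronous rounds. A message is a self-delimiting binary string that includes its sender, receiver and round, so that silence is not a free signal. Local computation is free. The *cost* is the expected total length of all messages on the worst instance.

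All distances and diameters are measured in $\mathcal G$. For an integer $R\ge1$, let
$$W(R)=\min\sum_{g\ge1}\sqrt{|C_g|},$$
where the minimum is over partitions $C_0,C_1,\dots$ of the agents into sets of diameter less than $R$. The part $C_0$ is not counted. Define
$$\Gamma=n^{-1/3}\max_{R\ge1}\,R\,W(R)^{4/3}.$$
Since $W(1)=n-1$, we have $\Gamma\ge n/3$.

We use three standard facts.

**(F1)** A random binary string $\Pi$ has entropy $H(\Pi)\le1+2\mathbb E|\Pi|$. This is Gibbs' inequality with weights $2^{-2|\sigma|-1}$.

**(F2)** A random vector in $\mathbb R^M$ with density at most $\rho$ and covariance $\Sigma$ has $(\det\Sigma)^{1/M}\ge\rho^{-2/M}/(2\pi e)$. This holds because Gaussians maximize entropy.

**(F3)** Let $\eta_i$ be independent centered scalars. Let $z_{i\lambda}\in\mathbb R^d$ have norm at most $\rho$, where $\lambda$ takes $2^J\ge2$ values. Then
$$\mathbb E\max_\lambda\Big\|\sum_i\eta_iz_{i\lambda}\Big\|^2\le CJ\rho^2\sum_i\mathbb E\eta_i^2 .$$
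This follows from symmetrization, a union bound, and the inequality $\mathbb P(\|\sum_i\pm z_i\|\ge t)\le2\exp(-t^2/(2\sum_i\|z_i\|^2))$ for independent random signs [17].

## 3. Problem Formulation

Agent $i$ privately knows a cost $f_i$ and the distribution $\mathcal D_i$ of its demand $\chi_i$. With $T=P_{\rm ref}+\sum_i\chi_i$, the problems of [1] are
$$\mathcal P1:\ \min_{x\in\mathbb R^d}F(x)=\mathbb E F_\chi(x),\qquad
\mathcal P2:\ F_\chi(x)=\min\Big\{\sum_if_i(x,p_i):\sum_ip_i=T\Big\}.$$
A protocol is *$\epsilon$-accurate* if all agents output the same $\hat x$ and $\|\nabla F(\hat x)\|_2\le\epsilon$. Fix $K\ge3$.

**Assumption 1** ***(Local Costs).*** Each $f_i$ is $C^2$ on $\mathbb R^d\times\mathbb R$, with $\partial_p^2f_i\ge1/K$, $\|\nabla^2f_i\|\le K$ and $\|\nabla f_i(0,0)\|\le K$.

**Assumption 2** ***(Local Demands).*** The $\chi_i$ are independent and lie in $[-1,1]$. The constant $P_{\rm ref}$ is public, and $|P_{\rm ref}|\le Kn$.

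**Assumption 3** ***(Outer Problem).*** The agents know that one of the following holds, and which one:

- (a) $d=1$ and $F'(-1)\le0\le F'(1)$;
- (b) $F$ is $(n/K)$-strongly convex, with minimizer in the unit ball.

Case (a) allows nonconvex $F$. The outer variable is scalar in the example and in both simulations of [1].

**Proposition 1** ***(Price Representation).*** *Let Assumptions 1 and 2 hold, and fix $x$. Define $P_i(\lambda)$ by $\partial_pf_i(x,P_i(\lambda))=\lambda$. Put $A_i(\lambda)=\nabla_xf_i(x,P_i(\lambda))$, $P=\sum_iP_i$, $A=\sum_iA_i$ and $\Phi=A\circ P^{-1}$. Then $1/K\le P_i'\le K$, each $A_i$ is $K^2$-Lipschitz, $\Phi$ is $K^3$-Lipschitz, and*
$$\nabla F(x)=\mathbb E\,\Phi(T).$$
*Moreover, with $h_i=1/\partial_p^2f_i$ and $z_i=\partial_p\nabla_xf_i$ evaluated at the solution of $\mathcal P2$,*
$$\nabla^2F_\chi=\sum_i\nabla^2_{xx}f_i-\sum_ih_i(z_i-\bar z)(z_i-\bar z)^\top,\qquad\bar z=\frac{\sum_ih_iz_i}{\sum_ih_i}.\tag{1}$$
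*In particular, $\nabla F$ is $(K+K^3)n$-Lipschitz.*

*Proof.* The solution of $\mathcal P2$ is $p_i=P_i(\lambda)$ with $P(\lambda)=T$, and $P_i'=h_i$. The envelope theorem gives $\nabla F_\chi=A(\lambda)$. Differentiating the optimality conditions gives $\nabla_xp_i=h_i(\nabla_x\lambda-z_i)$. These vectors sum to zero, so $\nabla_x\lambda=\bar z$, and (1) follows. The last sum in (1) can only grow if $\bar z$ is replaced by another vector. Replacing it by $0$ gives the final claim. ∎

**Example 1** ***(Sunny and Cloudy Days).*** In the solar example of [1], demand is deterministic on a sunny day and uniform on a cloudy day. For deterministic demand, bisection on $\lambda$ along a spanning tree gives a gradient with $\tilde O(nd)$ bits. The outer loops of Section 5.4 then solve $\mathcal P1$ with $\tilde O(nd)$ bits. For uniform demand, the gradient involves $\int A\,dP$ over a range of prices. This integral pairs one agent's response curve with the derivative of another's, and that pairing is the source of the lower bound.

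## 4. Lower Bound

An *$(R,k,m)$-packing* is a family of sets $U_1,\dots,U_k$, of $m$ agents each, whose neighborhoods $\{v:\operatorname{dist}(v,U_g)<R\}$ are disjoint and together contain at most $n/2$ agents. Let $U_0$ be the set of agents outside these neighborhoods, and let $m_0=|U_0|\ge n/2$. Connectivity gives $Rk\le n/2$.

### 4.1 Inner Products over a Network

Let $a^1,\dots,a^k,b$ be independent and uniform on $[-1,1]^M$, and put $Z=\sum_g\langle a^g,b\rangle$. Then $\|Z\|_2=\sqrt{kM}/3$.

**Proposition 2** ***(Error of Any Estimate).*** *Suppose the agents in $U_g$ hold $a^g$, those in $U_0$ hold $b$, and the others have no input. If a protocol sends at most $B$ bits in expectation and an agent in $U_0$ outputs $\hat Z$, then*
$$\mathbb E(\hat Z-Z)^2\ge\frac{kM}{19}\,2^{-\frac2M\left(1+\frac{4B}{Rk}\right)}.$$

*Proof.* The bound is convex in $B$, so we may fix the random string.

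Consider the sets $\{v:\operatorname{dist}(v,U_g)\le r\}$ for $1\le g\le k$ and $0\le r<R$. An edge that leaves such a set has an endpoint at distance exactly $r$ from $U_g$. Hence each edge leaves at most two of them. So for some $r$, the corresponding sets $S_1,\dots,S_k$ satisfy $\sum_g\mathbb E|\Pi_g|\le2B/R$, where $\Pi_g$ lists the messages crossing the boundary of $S_g$. By (F1),
$$\frac1k\sum_gH(\Pi_g)\le1+\frac{4B}{Rk}.\tag{2}$$

For a list $\sigma$, let $X_g(\sigma)$ be the set of $a^g$ for which the agents in $S_g$, given the incoming messages of $\sigma$, send exactly its outgoing messages. Induction on the rounds shows two things.

- The event $\{\Pi_g=\sigma\}$ is a product $X_g(\sigma)\times X_g'(\sigma)$, where the second factor concerns the other inputs.
- For fixed $b$, the event $\{\Pi_1=\sigma_1,\dots,\Pi_k=\sigma_k\}$ is either empty or equal to $\prod_gX_g(\sigma_g)$.

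Given $b$ and all the $\Pi_g$, the output is therefore determined, while the $a^g$ are independent and uniform on the sets $X_g(\Pi_g)$. Writing $\Sigma_g(\sigma)$ for the covariance of the uniform law on $X_g(\sigma)$, we get
$$\mathbb E(\hat Z-Z)^2\ge\sum_g\mathbb E\big[b^\top\Sigma_g(\Pi_g)\,b\big].$$

Now condition only on $\Pi_g=\sigma$, and let $\Sigma'$ be the conditional covariance of $b$. The conditional densities of $a^g$ and $b$ are at most $2^{-M}/\mathbb P(X_g(\sigma))$ and $2^{-M}/\mathbb P(X_g'(\sigma))$. The arithmetic–geometric mean inequality and (F2) give
$$\mathbb E\big[b^\top\Sigma_gb\mid\Pi_g=\sigma\big]\ge\operatorname{tr}(\Sigma_g\Sigma')\ge M(\det\Sigma_g\det\Sigma')^{1/M}\ge M\Big(\frac2{\pi e}\Big)^2\mathbb P(\Pi_g=\sigma)^{2/M}.$$
Since $(2/(\pi e))^2>1/19$, Jensen's inequality shows that the average over $\sigma$ is at least $\frac M{19}2^{-2H(\Pi_g)/M}$. Sum over $g$, and apply Jensen's inequality again together with (2). ∎

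### 4.2 Hard Nested Instances

**Proposition 3** ***(Packings Force Communication).*** *Suppose $\mathcal G$ has an $(R,k,m)$-packing, and let $Y=(km^2/(n\epsilon^2))^{1/3}$. There are absolute constants $c,C$ such that, if $Y\ge C$, any protocol that is $\epsilon$-accurate on the instances constructed below costs at least $cRkY$.*

*Proof.* **The instances.** Let $d=1$, $P_{\rm ref}=0$ and $\chi_i\sim\mathcal U[-1,1]$, and let $\mu$ be the density of $T$. It is $(C/n)$-Lipschitz. This is clear for $n=2$, and for $n\ge3$ it follows from $\int|\xi|\,|\sin\xi/\xi|^n\,d\xi\le C/n$. Also, $\mu$ peaks at $0$ and has variance $n/3$, so $\mu(0)\ge c/\sqrt n$. Hence, for an absolute $c_1>0$,
$$\mu\ge\mu_*:=c_1/\sqrt n\quad\text{on }[0,c_1\sqrt n].$$

For an integer $M$ chosen below, put $w=c_1/(\sqrt nM)$ and $\mu_j=\mu(njw)$. Fix a smooth nonzero $\varphi$, supported in $(0,1)$, with $|\varphi|,|\varphi'|,|\varphi''|\le1/2$. Let $\kappa=\int(\varphi')^2$, and define
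$$u(\lambda)=w\sum_{j=1}^M\frac{\mu_*}{\mu_j}\,b_j\,\varphi\Big(\frac\lambda w-j+1\Big),\qquad
v_g(\lambda)=w\sum_{j=1}^Ma^g_j\,\varphi'\Big(\frac\lambda w-j+1\Big).$$
Let $Q_i(\lambda)$ equal $\lambda+v_g(\lambda)$ for $i\in U_g$ with $g\ge1$, equal $\lambda+u(\lambda)$ for $i\in U_0$, and equal $\lambda$ otherwise. Then $Q_i(0)=0$ and $1/2\le Q_i'\le3/2$. The costs are
$$f_i(x,p)=\int_0^pQ_i^{-1}(q)\,dq+\frac{x^2}2+\beta_ixp-e_ix .$$
Here $\beta_i=1/2$ on $U_1\cup\dots\cup U_k$ and $\beta_i=0$ elsewhere.

To define $e_i$, note that $P_i=Q_i$ at $x=0$. Let $G(a,b)$ be the expected total allocation to $U_1\cup\dots\cup U_k$ at $x=0$. Put $e_i=G(0,b)/(2m_0)$ on $U_0$ and $e_i=0$ elsewhere. Each agent's cost then depends only on the vector it holds in Proposition 2, and
$$F'(0)=\tfrac12\big(G(a,b)-G(0,b)\big).$$

At $x=0$ all allocations have the sign of $T$, so $|G|\le\mathbb E|T|\le\sqrt{n/3}$. Thus $|e_i|\le1$ and $|F'(0)|\le\sqrt{n/3}$. The eigenvalues of $\nabla^2f_i$ lie in $[1/6,5/2]$, and $\partial_p^2f_i\ge2/3$. Replacing $\bar z$ by $1/4$ in (1) gives
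$$\tfrac{29}{32}n\le F''\le n.\tag{3}$$
So Assumptions 1, 2, 3(a) and 3(b) all hold.

**The derivative at zero.** Put $v=m\sum_gv_g$ and $P_\vartheta=n\lambda+m_0u+\vartheta v$ for $0\le\vartheta\le1$. With $\Psi$ the distribution function of $T$,
$$G(\vartheta a,b)=\int(km\lambda+\vartheta v)\,d\Psi(P_\vartheta(\lambda)).$$
Since $\partial_\vartheta\Psi(P_\vartheta)=\mu(P_\vartheta)v$ has compact support, integration by parts gives
$$\frac{d}{d\vartheta}G(\vartheta a,b)=\int v\,\mu(P_\vartheta)\big(P_\vartheta'-km-\vartheta v'\big)\,d\lambda=\int v\,\mu(P_\vartheta)\,(n-km+m_0u')\,d\lambda .$$

Let $\alpha_j=\sum_ga^g_j$. On the cell $[(j-1)w,jw]$ we have $|P_\vartheta-njw|\le2nw$, so $|\mu(P_\vartheta)-\mu_j|\le Cw$. The function $v$ has mean zero on the cell. The cell therefore contributes $mm_0\mu_*\kappa w^2\alpha_jb_j$, with an error of at most $Cmnw^3|\alpha_j|$. Using $w/\mu_*=1/M$, we obtain
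$$F'(0)=\gamma(Z+E),\qquad\gamma=\tfrac12mm_0\mu_*\kappa w^2\ge\frac{c_2m}{\sqrt n\,M^2},\qquad|E|\le\frac CM\sum_j|\alpha_j|,\tag{4}$$
where $c_2>0$ is absolute. In particular, $\|E\|_2\le C\sqrt k$.

**The reduction.** Take $M=\lfloor(c_2/20)^{2/3}Y\rfloor$. If $Y$ exceeds a large absolute constant, then
$$M\ge\max\{4,cY\},\qquad\epsilon\le\gamma\sqrt{kM}/20,\qquad\|E\|_2\le\sqrt{kM}/20 .$$
By (3), the output satisfies $|n\hat x+F'(0)|\le\frac{32}{29}|F'(\hat x)|+\frac3{29}|F'(0)|$. So $\hat Z=-n\hat x/\gamma$ satisfies
$$\|\hat Z-Z\|_2\le\frac{32}{29}\Big(\frac\epsilon\gamma+\|E\|_2\Big)+\frac3{29}\|Z\|_2\le\frac{42}{290}\sqrt{kM}<\sqrt{\frac{kM}{38}} .$$
Proposition 2 now forces $1+4B/(Rk)>M/2$. Hence $B\ge RkM/16$. ∎

These instances also satisfy Assumptions 1–4 of [1]. In particular, $\nabla^2f_i$ does not depend on $x$. Condition 2 of [1] asks in addition that $F$ itself have a Lipschitz Hessian. We claim no uniform bound on $F'''$ here, and we treat that requirement in Proposition 8.

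### 4.3 Arbitrary Graphs

**Proposition 4** ***(Existence of Packings).*** *Every connected graph has a packing with $R(k\sqrt m)^{4/3}\ge c\,n^{1/3}\Gamma/L^4$.*

*Proof.* Let $R_*$ attain the maximum that defines $\Gamma$. Any $\lfloor n/2\rfloor$ singletons form a packing with $R=m=1$. Since $W\le n$, this packing suffices when $R_*<11L$. Otherwise, put $R=\lfloor R_*/(11L)\rfloor$.

We build colored clusters. At the start of each color, all unclustered agents are active. Pick an active agent, and let $B_t$ be the set of active agents within distance $2Rt$ of it. Take the first $t\ge0$ with $|B_{t+1}|\le2|B_t|$, so that $t\le\log_2n$. Make $B_t$ a cluster, deactivate $B_{t+1}$, and repeat until no agent is active.

Each color clusters at least half of the remaining agents, so $L$ colors suffice. Every cluster has diameter at most $4RL$. Clusters of one color are more than $2R$ apart, so their neighborhoods $\{v:\operatorname{dist}(v,\cdot)<R\}$ are disjoint.

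Call a cluster *heavy* if its neighborhood has more than $n/2$ agents. Any two such neighborhoods meet, so the union of the heavy clusters has diameter at most $10RL<R_*$. Using this union as $C_0$ shows that the square roots of the sizes of the other clusters sum to at least $W(R_*)$. This also holds when no cluster is heavy.

Sort these other clusters by color and by size range $[m,2m)$, with $m$ a power of two. There are at most $L^2$ classes. Within a class, start with one group per cluster, and merge two groups whenever their neighborhoods contain at most $n/2$ agents in total. At most three groups remain, because four would contain more than $n$ agents. Hence some group of $k$ clusters has $k\sqrt{2m}\ge W(R_*)/(3L^2)$. Keeping $m$ agents from each of its clusters gives the required packing. ∎

**Theorem 1** ***(Lower Bound on Every Graph).*** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $\mathcal G$ be connected, $d=1$ and $\epsilon\le\epsilon_0$. Any protocol that is $\epsilon$-accurate under Assumptions 1, 2 and either case of Assumption 3 costs at least*
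$$c\,\max\{n,\ \Gamma/L^4\}\,\epsilon^{-2/3}.$$
*On a path it costs at least $c\,n^{4/3}\epsilon^{-2/3}$. These bounds hold even for jointly strongly convex costs and public, identically distributed uniform demands. Under Assumption 3(b), they hold for every $d$.*

*Proof.* The singleton packing has $Y\ge(3\epsilon^2)^{-1/3}$. For small $\epsilon_0$, Proposition 3 gives $B\ge cn\epsilon^{-2/3}$.

It follows that every packing satisfies
$$B\ge cRkY=c\,n^{-1/3}R(k\sqrt m)^{4/3}\epsilon^{-2/3}.$$
Indeed, Proposition 3 gives this when $Y\ge C$, and otherwise $RkY\le Cn$. Now apply Proposition 4.

On a path with $n\ge4$, use the packing with $k=1$ and $R=m=\lfloor n/4\rfloor$ at one end. For $d>1$, add $\frac12(x_2^2+\dots+x_d^2)$ to every cost. ∎

## 5. Distributed Algorithm

We estimate $\nabla F(x)$ at a common point with $\|x\|\le1$. One agent $o$, chosen in Proposition 6, acts as the root. A *query* to a tree rooted at $o$ broadcasts an argument and then adds, or multiplies, the agents' answers on the way back.

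A quantity is *negligible* if the constants can be chosen to make it smaller than any prescribed power of $\epsilon/(2nd)$. Every number we send is bounded by a fixed power of $2nd/\epsilon$, as is the number of rounds. We multiply answers only when they have modulus at most one. Rounding to negligible precision therefore costs $O(\Lambda)$ bits per edge for each scalar query, including headers.

### 5.1 Summary of the Demand

**Proposition 5** ***(Randomized Quadrature).*** *Under Assumption 2, with $\tilde O(n\epsilon^{-2/3})$ bits the root can construct random probability measures $\nu_1,\nu_2,\nu_3$ such that every fixed $1$-Lipschitz $\Phi:\mathbb R\to\mathbb R^d$ satisfies*
$$\Big\|\int\Phi\,d(\nu_1+\nu_2-\nu_3)-\mathbb E\Phi(T)\Big\|_2\le2\epsilon .$$
*The measures are supported on one known interval of length $O(\Lambda\sqrt n)$ that contains $\mathbb ET$.*

*Proof.* All queries here use a spanning tree. Let $M=\lceil\epsilon^{-2/3}\rceil$, and let $\zeta$ be an independent centered Gaussian with variance $M^{-2}$.

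Two queries give an integer $t_0$ within $1$ of $\mathbb ET$ and an integer $s$ with $s^2\asymp1+\operatorname{Var}T$. Let $H=\lceil Cs\Lambda\rceil$. By Bernstein's inequality, $T$ and $T+\zeta$ have tails at most $Ce^{-cy/s}$ at distance $y$ from $t_0$. Clipping these variables to $[t_0-H,t_0+H]$, or reducing them modulo $2H$ into that interval, thus changes them negligibly in $L^1$.

The root collects $M$ independent samples $T_l$, one per query, and draws independent copies $\zeta_l$ of $\zeta$. Let $\nu_2$ and $\nu_3$ be the empirical measures of the clipped $T_l$ and the clipped $T_l+\zeta_l$. Then $\int\Phi\,d(\nu_2-\nu_3)$ estimates $\mathbb E\Phi(T)-\mathbb E\Phi(T+\zeta)$ with negligible bias and with variance at most $M^{-3}\le\epsilon^2$.

It remains to find $\nu_1$ within negligible total variation of the law of $T+\zeta$ modulo $2H$. Let $\phi_i$ be the characteristic function of $\chi_i$. The Fourier coefficients of that law are
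$$e^{\mathrm i\xi P_{\rm ref}}\,e^{-\xi^2/(2M^2)}\prod_i\phi_i(\xi),\qquad\xi\in(\pi/H)\mathbb Z .$$
Those with $|\xi|>CM\Lambda$ have negligible sum. With $\chi_i'$ an independent copy of $\chi_i$, put
$$N(\xi)=\sum_i\big(1-|\phi_i(\xi)|^2\big)=\tfrac12\sum_i\mathbb E\big|1-e^{\mathrm i\xi(\chi_i-\chi_i')}\big|^2 .$$
Then $\prod_i|\phi_i|\le e^{-N/2}$, and $\sqrt N$ is even and subadditive. Since $1-\cos z\ge z^2/3$ for $|z|\le2$, we also have $N(\xi)\ge\frac23\xi^2\operatorname{Var}T$ for $|\xi|\le1$.

For $r\ge1$, $|N^{(r)}|\le n2^r$. So $O(\Lambda)$ Taylor coefficients at an integer determine $N$ to within $1$ on the adjacent unit intervals. Each coefficient is a sum over agents. After $\tilde O(M)$ queries, the root can therefore mark the lattice frequencies $|\xi|\le CM\Lambda$ at which its approximation of $N$ is at most $C\Lambda$. The unmarked coefficients have negligible sum.

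If two marked frequencies satisfy $|\xi-\xi'|\le1$, subadditivity gives $N(\xi-\xi')=O(\Lambda)$. Hence $|\xi-\xi'|=O(\sqrt\Lambda/s)$. Each unit interval thus contains $O(H\sqrt\Lambda/s)=O(\Lambda^{3/2})$ marked frequencies. The root obtains $\prod_i\phi_i$ at all of them with $\tilde O(M)$ product queries. The resulting Fourier sum approximates the density uniformly, with negligible error. Its normalized positive part is $\nu_1$. ∎

### 5.2 Sampling the Agents

**Proposition 6** ***(Inclusion Probabilities).*** *There is a root $o$ such that, for every $\tau>0$, there are numbers $\theta_i>0$ with $\sum_i\theta_i^{-3}\le\tau^2$ and the following property. If a random set $S$ contains each agent $i$ with probability $q_{ij}=\min\{1,\theta_i^38^{-j}\}$, then the smallest subtree of $\mathcal G$ containing $S\cup\{o\}$ has on average at most*
$$11\cdot2^{-j}L^{4/3}n^{1/3}\Gamma\,\tau^{-2/3}$$
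*edges.*

*Proof.* For each scale $R=1,2,4,\dots,2^{L-1}$, fix a partition attaining $W(R)$. At the last scale it has a single part. Choose $o$ in the part $C_0$ of the first scale at which $|C_0|>n/2$.

Call every part *charged*, except for parts $C_0$ with $|C_0|>n/2$. Any two uncharged parts intersect, so an uncharged part at scale $R$ lies within distance $2R$ of $o$. If $|C_0|\le n/2$, then $\sqrt{|C_0|}\le W(R)$. Hence the sum $\bar W_R$ of $\sqrt{|C|}$ over the charged parts at scale $R$ is at most $2W(R)$.

Put $\tau_R=(L\bar W_R/\tau^2)^{1/3}$. Let $\theta_i$ be the minimum of $\tau_R|C|^{1/6}$ over all charged parts $C$ that contain $i$, at any scale $R$. All singletons are charged at $R=1$, so $\theta_i$ is finite. Summing over the scales with $\bar W_R>0$ gives
$$\sum_i\theta_i^{-3}\le\sum_R\tau_R^{-3}\bar W_R\le\tau^2 .$$
For a charged part $C$ at scale $R$, the inequality $\min\{1,y\}\le y^{1/3}$ gives
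$$\mathbb P(C\cap S\ne\emptyset)\le\Big(8^{-j}\sum_{i\in C}\theta_i^3\Big)^{1/3}\le2^{-j}\tau_R\sqrt{|C|}.$$

Let $V_R$ consist of $o$ and one point of $S$ from each charged part that meets $S$. Then $V_1=S\cup\{o\}$, the last of these sets is $\{o\}$, and every point of $S$ is within $2R$ of $V_R$. Join each point of $V_R\setminus\{o\}$ to $V_{2R}$ by a path of at most $4R$ edges. These paths connect $S$ to $o$. Their expected total length is at most
$$2^{-j}\sum_R4R\tau_R\bar W_R=4\cdot2^{-j}L^{1/3}\tau^{-2/3}\sum_RR\,\bar W_R^{4/3},$$
which gives the bound. ∎

### 5.3 Inner-Loop Multilevel Estimator

Assumption 1 gives $|P(0)|=O(n)$ and $P'\ge n/K$. So the prices $P^{-1}(t)$, for $t$ in the interval of Proposition 5, are $O(\Lambda)$ and span a length $O(\Lambda/\sqrt n)$. With $O(\Lambda)$ bisection queries, the root finds and announces an interval $I$ of fixed length $\ell\asymp\Lambda/\sqrt n$ that contains them.

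Let $J=O(\Lambda)$ be the least positive integer with $n\ell2^{-J}\le\epsilon$. *Grid $j$* consists of the left endpoints of the $2^j$ equal cells of $I$. For $\lambda$ on grid $J$, let $\lambda_j$ be its rounding down to grid $j$.

Apply Proposition 6 with $\tau=\epsilon/(J\ell)$. For $1\le j\le J$, use the shared string to draw independent weights $y_{ij}$, equal to $1/q_{ij}$ with probability $q_{ij}$ and to $0$ otherwise. Put $y_{i0}=1$. Let $\mathcal T_j$ be a smallest tree joining $o$ to the agents with $y_{ij}\ne0$.

For $h\in\{P,A\}$, define
$$h^{(j)}=\sum_iy_{ij}h_i,\qquad h^{[j]}(\lambda)=h^{(j)}(\lambda)+\sum_{r=1}^j\big(h^{(r-1)}(\lambda_r)-h^{(r)}(\lambda_r)\big).\tag{5}$$
Thus $h^{[0]}=h$, and $h^{[j]}$ takes its finer details from fewer agents. For a demand $t$, run a $J$-step binary search on grid $J$, moving right when $P^{[j]}\le t$ at the midpoint. Let $\lambda^{[j]}(t)$ be the left endpoint of the final cell, and put
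$$\Phi_j(t)=A^{[j]}(\lambda^{[j]}(t)).$$

<p align="center"><u>Multilevel Price Sampling</u></p>

1. Construct $\nu_1,\nu_2,\nu_3$, the interval $I$ and the trees $\mathcal T_j$.
2. For each $j<J$, tabulate $P^{(j)}$ on grid $j+1$ by queries to $\mathcal T_j$.
3. For each $\nu\in\{\nu_1,\nu_2,\nu_3\}$ and each $j<J$, the root draws $2^j$ independent samples $T_{jl}\sim\nu$. It finds $\lambda^{[j]}(T_{jl})$ and $\lambda^{[j+1]}(T_{jl})$.
4. Return $\hat g=\hat g_{\nu_1}+\hat g_{\nu_2}-\hat g_{\nu_3}$, where
$$\hat g_\nu=\int\Phi_J\,d\nu+\sum_{j=0}^{J-1}2^{-j}\sum_{l=1}^{2^j}\big(\Phi_j(T_{jl})-\Phi_{j+1}(T_{jl})\big).$$

**Proposition 7** ***(Cost of One Gradient).*** *Under Assumptions 1 and 2, for $\|x\|\le1$, the root obtains $\hat g$ with $\|\hat g-\nabla F(x)\|_2\le C\epsilon$ at cost $\tilde O(\Gamma\epsilon^{-2/3}+nd)$.*

*Proof.* **Accuracy.** Rearranging (5) gives
$$h^{[j]}(\lambda)-h(\lambda)=\sum_{r=1}^j\sum_i(y_{ir}-1)\big(h_i(\lambda_r^+)-h_i(\lambda_r)\big),$$
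where $\lambda_r^+=\lambda_{r+1}$ for $r<j$ and $\lambda_j^+=\lambda$. The increments at level $r$ have norm at most $K^2\ell2^{-r}$. Also,
$$\sum_i\mathbb E(y_{ir}-1)^2\le8^r\sum_i\theta_i^{-3}\le8^r\tau^2 .$$
Let $\delta_j$ be the maximum of $\|h^{[j]}-h\|$ over grid $J$ and both choices of $h$. Then $\delta_0=0$, and (F3) gives
$$\|\delta_j\|_2\le C\sqrt J\,\ell\tau\sum_{r\le j}2^{r/2}\le C\epsilon\,2^{j/2}/\sqrt J.\tag{6}$$

The binary search does not need $P^{[j]}$ to be monotone. Its final cell has $P\le t+\delta_j$ at the left endpoint and $P\ge t-\delta_j$ at the right endpoint. Hence $|\lambda^{[j]}(t)-P^{-1}(t)|\le\ell2^{-J}+K\delta_j/n$, and so
$$\|\Phi_j(t)-\Phi(t)\|\le C(\delta_j+\epsilon).\tag{7}$$
Deterministic rounding of the answers adds only a negligible term to $\delta_j$.

Condition on $\nu$ and on the weights. The mean of $\hat g_\nu$ telescopes to $\int\Phi_0\,d\nu$, which is within $C\epsilon$ of $\int\Phi\,d\nu$. By (7), the variance is at most $C\sum_{j<J}2^{-j}(\delta_j+\delta_{j+1}+\epsilon)^2$. By (6), this has expectation at most $C\epsilon^2$. Propositions 1 and 5 now give the error bound.

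**Cost.** For $j<J$, a value of $P^{[j]}$ needs the tables and one query to $\mathcal T_j$. For $j=J$, the two terms with superscript $(J)$ in (5) cancel, so the tables suffice. Thus $\mathcal T_j$ receives $O(J2^j)$ queries.

No values of $A$ need to be sent individually. By (5), $\hat g=\sum_{j<J}\sum_\lambda\alpha_j(\lambda)A^{(j)}(\lambda)$ for scalar coefficients $\alpha_j$ that the root can compute. Each $\alpha_j$ is supported on grid $j+1$ and $O(2^j)$ further points. The root broadcasts $\alpha_j$ along $\mathcal T_j$. Agent $i$ then forms $\sum_jy_{ij}\sum_\lambda\alpha_j(\lambda)A_i(\lambda)$. A single sum of these vectors along a spanning tree costs $\tilde O(nd)$ bits.

Since $\tau^{-2/3}=\tilde O(n^{-1/3}\epsilon^{-2/3})$, Proposition 6 bounds the expected traffic of each level $j\ge1$ by $\tilde O(\Gamma\epsilon^{-2/3})$. Level $0$ costs $\tilde O(n)$. Step 1 costs $\tilde O(n\epsilon^{-2/3})$, and $n\le3\Gamma$. ∎

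### 5.4 Outer-Loop Update

**Theorem 2** ***(Matching Upper Bound).*** *Under Assumptions 1–3, on every connected graph and for every $\epsilon\le1$, there is an $\epsilon$-accurate protocol of cost $\tilde O(\Gamma\epsilon^{-2/3}+nd)$.*

*Proof.* The root broadcasts each iterate and calls Proposition 7 with fresh randomness. We rescale the accuracy there so that the error is at most $c\epsilon$, for a small constant $c$.

In case (a), the median of $O(\Lambda)$ estimates is within $\epsilon/4$ of $F'(x)$, except with negligible probability. Bisection on its sign maintains an interval $[x_-,x_+]$ with $F'(x_-)\le\epsilon/4$ and $F'(x_+)\ge-\epsilon/4$. Since $F'$ is $O(n)$-Lipschitz, $O(\Lambda)$ steps give $|F'(x_-)|\le\epsilon/2$. The failure event contributes negligibly, because $|F'|=O(n)$ on $[-1,1]$.

In case (b), let $\beta=K+K^3$. Run gradient descent with step $1/(\beta n)$, projected onto the unit ball. An exact step contracts the distance to the minimizer $x^\star$ by the factor $1-1/(K\beta)$. Hence, up to negligible rounding,
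$$\|x^t-x^\star\|_2\le2\Big(1-\frac1{K\beta}\Big)^t+\frac{Kc\,\epsilon}n .$$
For small $c$ and $t=O(\Lambda)$, this gives $\|\nabla F(x^t)\|_2\le\epsilon$. ∎

## 6. Case Studies

### 6.1 Network Topologies

Let $D$ be the diameter of $\mathcal G$. For $R>D$ we have $W(R)=0$. For $R\le D$, choose a maximal set of agents that are pairwise at least $R/2$ apart. It has at most $4n/R$ members, and assigning each agent to a nearest member gives parts of diameter less than $R$. The Cauchy–Schwarz inequality then gives $W(R)\le2n/\sqrt R$. Therefore
$$n/3\le\Gamma\le3nD^{1/3}.$$
On a square grid, square blocks give $W(R)=O(n/R)$, so $\Gamma=O(n)$. For $d=1$ and $\epsilon\le\epsilon_0$, Theorems 1 and 2 yield the following.

| Graph | Bits, up to logarithmic factors |
|---|---|
| Clique, star, two cliques joined by an edge | $n\,\epsilon^{-2/3}$ |
| Square grid | $n\,\epsilon^{-2/3}$ |
| Path | $n^{4/3}\epsilon^{-2/3}$ |

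The Laplacian ratio $\lambda_2/\lambda_n$, which governs the inner solver of [1], does not determine this complexity. It is of order $n^{-2}$ both for the path and for two equal cliques joined by an edge.

For comparison, Theorem 1 of [1] prescribes a batch of order at least $\operatorname{Var}(F_\chi')/\epsilon^2$, and each sample involves every agent. On the singleton instances of Section 4, $\Phi'\ge c$, so this variance is of order $n$. One DiSCRN iteration with that batch sends $\Omega(n^2\epsilon^{-2})$ messages. Theorem 2 solves the whole problem with $\tilde O(n^{4/3}\epsilon^{-2/3})$ bits on any connected graph.

### 6.2 Smoother Costs

**Proposition 8** ***(Polynomial Cost at Every Finite Smoothness).*** *Fix an integer $s\ge2$, and let $n=2$ and $d=1$. Restrict Assumptions 1–3 to instances in which the derivatives of the $f_i$ of orders $2,\dots,s+1$, and all the $F_\chi'''$, are bounded by a suitable constant $C_s$. For small $\epsilon$, every $\epsilon$-accurate protocol still costs $\Omega_s(\epsilon^{-2/(4s-1)})$.*

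*Proof.* Repeat the proof of Proposition 3 with $R=k=m=1$, $\chi_1\sim\mathcal U[-1,1]$ and $\chi_2=0$. Take $w=1/(4M)$ and $\mu_*=\mu_j=1/2$, and replace $\varphi$ by $M^{1-s}\varphi$.

The derivatives of $Q_i$ of orders $1,\dots,s$ are now bounded independently of $M$. This gives the bounds on $f_i$ and, by (1), on $F_\chi'''$. The density $\mu$ is constant on the relevant interval $[0,1/2]$, so (4) holds with $E=0$ and $\gamma\asymp M^{-2s}$. The condition $\epsilon\le\gamma\sqrt M/20$ therefore allows $M\asymp\epsilon^{-2/(4s-1)}$. The reduction is unchanged. ∎

## 7. Conclusion

For the nested problem of [1] with a bracketed scalar outer variable, and under Assumptions 1 and 2, the communication cost is $\Gamma\epsilon^{-2/3}$ bits up to logarithms on every connected graph. The $\epsilon^{-2}$ dependence of DiSCRN can be reduced to $\epsilon^{-2/3}$ and no further.

Three questions remain open here. We have not shown that the exponents of Proposition 8 are tight. For nonconvex outer problems with $d>1$, Proposition 7 bounds the cost of one gradient but does not determine the total. Finally, our protocol uses global knowledge of the graph and is not optimized for rounds, and we do not know whether a gossip method can attain the same bound.
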